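# The Exact Price of a Full-Matrix Noise Covariance Certificate

Claude

*Autonomous unpublished manuscript*

**Abstract—** Certified data-driven control with unknown noise statistics needs a matrix that dominates the noise covariance with high probability. A recent refinement scheme obtains one by dividing a bound on the empirical covariance by a Wishart quantile, and ranks the results by a weighted trace. We ask how small that trace can be when the realized noise is known exactly. With $n$ states, $T$ samples and $n/T\to c$, the quantile inflates the trace by $(1-\sqrt{2c})^{-2}$, and it is undefined for $T<2n$. We prove that the minimax inflation over all rules is exactly $(1+\sqrt{2c})^2$ for one-dependent Gaussian noise and $(1+\sqrt c)^2$ for white noise, for every $c>0$. A closed-form linear certificate attains both values, and below them every rule has a worst-case success probability tending to zero. The least favorable spectrum comes from the free product of two Marchenko–Pastur laws. For the stationary noise created by noisy state measurements, a multiple of the same certificate is within a factor $(1+\sqrt2)/2$ of optimal. The certificate has a finite-sample form that preserves the containment and nesting of the refinement scheme.

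## I. Introduction

A covariance certificate is a matrix $\Gamma$, computed from data, such that the noise covariance satisfies $\Sigma\preceq\Gamma$ with high probability. It serves all controllers at once: under white noise, the quadratic cost $\operatorname{tr}(P_K\Sigma)$ of every stabilizing gain $K$ is at most $\operatorname{tr}(P_K\Gamma)$. Modares [1] constructs such certificates from one trajectory with process and measurement noise. The method bounds the empirical noise covariance over a shrinking model set, minimizes a weighted trace of that bound, and divides by a Wishart quantile $\alpha_T$.

Refinement can at best recover the realized noise, and the factor $1/\alpha_T$ remains even then. If $n/T\to c<1/2$, this factor tends to $(1-\sqrt{2c})^{-2}$ [2]. In contrast, certifying a single number $\operatorname{tr}(H\Sigma)$ costs only a factor $1+O(T^{-1/2})$ in any dimension. How much of the difference is the unavoidable price of a full-matrix guarantee?

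Operator-norm bounds [3] and minimax quantiles [4] for covariance estimation are sharp only up to universal constants. Linear and nonlinear shrinkage [5], [6] optimize estimation losses but do not dominate $\Sigma$. The closest exact result we know is that of Donoho and Ghorbani [7], who treat condition-number loss for equivariant rules and finitely many spikes. On the side of validity, Gordon's comparison theorem [8] gives the sharp "optimistic rate" of Zhou et al. [9], and our Lemma 1 is a variant of that inequality. These results leave open whether some nonlinear rule gives a smaller certificate, and we are not aware of an earlier determination of the optimal constant. The contributions are:

- *Exact minimax inflation.* The optimal factor is $(1+\sqrt c)^2$ for white noise and $(1+\sqrt{2c})^2$ for one-dependent noise. The converse, which is the main result, covers all randomized rules, even those told the spectrum of $\Sigma$.
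- *Certification without the parity split.* For the noise model of [1], measurement noise raises the optimal factor by less than 21%, whatever the plant.
- *Use in iterative refinement.* A monotone linear map replaces division by $\alpha_T$, keeps the finite-sample guarantees, and removes the requirement $T\ge2n$.

*Notation:* $\preceq$ is the semidefinite order. $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ the Frobenius norm. For $n\times n$ matrices, $\tau(X):=\operatorname{tr}(X)/n$. Scalar functions act on symmetric matrices through their eigenvalues. $\mathbb C^+$ is the open upper half-plane. Limits of random variables are in probability.

## II. Problem Formulation and Standing Assumptions

### A. System Model and Assumptions

As in [1], let
$$x_{k+1}=A^\star x_k+B^\star u_k+\omega_k,\qquad y_k=x_k+\upsilon_k,\qquad x_k\in\mathbb R^n .$$

**Assumption 1.** The vectors $\omega_k\sim\mathcal N(0,W)$ and $\upsilon_k\sim\mathcal N(0,V)$ are all independent, and $W\succ0$, $V\succeq0$ are unknown.

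The effective noise is $\tilde w_k:=y_{k+1}-A^\star y_k-B^\star u_k=\omega_k+\upsilon_{k+1}-A^\star\upsilon_k$. It has covariance $\Sigma=W+V+A^\star VA^{\star\top}$ and lag-one covariance $\Sigma_1=-VA^{\star\top}$. By Cauchy–Schwarz,
$$2|v^\top\Sigma_1v|\le v^\top\Sigma v\quad\text{for all }v.\tag{1}$$
Write $\widetilde W:=[\tilde w_0\ \cdots\ \tilde w_{T-1}]$ and $S:=\widetilde W\widetilde W^\top/T$. We consider three nested classes of laws for $\widetilde W$:

- $\mathcal N_{\rm w}$ contains the white sequences, which correspond to $V=0$.
- $\mathcal N_{\rm e}$ contains the effective noises for all $A^\star$, $W$ and $V$.
- $\mathcal N_{\rm d}$ contains all centered jointly Gaussian sequences with a common covariance $\Sigma\succ0$ and no correlation beyond lag one. These are the only properties used to derive $\alpha_T$ in [1, Lemma 2].

### B. Rules and Their Inflation

A *rule* is a measurable function $\Gamma\succeq0$ of $\widetilde W$ and an independent random seed. Fix a weight $H\succ0$ and $\delta\in(0,1)$. Let $\kappa_{n,T}(\mathcal N)$ be the infimum of all $\kappa$ for which some rule satisfies
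$$\mathbb P\big[\Sigma\preceq\Gamma,\ \operatorname{tr}(H\Gamma)\le\kappa\operatorname{tr}(H\Sigma)\big]\ge1-\delta\tag{2}$$
under every law in $\mathcal N$. Our certificates are multiples of $\mathcal L_t(S)$, where
$$\mathcal L_t(X):=(1+t)\big(X+t\,\tau(HX)H^{-1}\big),\qquad t>0 .$$
This map is linear and order preserving, and it multiplies $\operatorname{tr}(HX)$ by $(1+t)^2$. Each class is invariant under $\tilde w_k\mapsto H^{1/2}\tilde w_k$, so we take $H=I$ in the proofs.

**Assumption 2.** $n,T\to\infty$ with $n/T\to c\in(0,\infty)$, and $\delta$ in (2) is fixed.

## III. Optimal Certificates and Their Limits

### A. A Finite-Sample Shrinkage Certificate

The empirical covariance can be far too small in some directions. The first lemma protects those directions by an additive term.

**Lemma 1.** *Let $d=1$ for $\mathcal N_{\rm w}$ and $d=2$ for $\mathcal N_{\rm d}$. Put*
$$N:=\lfloor T/d\rfloor,\qquad \varrho:=1-\frac{1+\sqrt{2\log(2d/\delta)}}{\sqrt N},\qquad t:=\frac{\sqrt{n/N}}{\varrho}.$$
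*If $\varrho>0$, then $\Sigma\preceq\varrho^{-2}\mathcal L_t(S)$ with probability at least $1-\delta$.*

*Proof.* A residue class of time indices modulo $d$ contains $N'\ge N$ independent samples. Write them as $\Sigma^{1/2}Z$ with $Z$ standard Gaussian, and let $S'$ be their empirical covariance.

The ellipsoid $\mathcal E:=\{e:e^\top\Sigma e\le\operatorname{tr}\Sigma\}$ has support function $\varphi(v)=\sqrt{\operatorname{tr}\Sigma}\,\|\Sigma^{-1/2}v\|$. Define $f(Z):=\min_{\|v\|=1}(\|Z^\top v\|+\varphi(v))$. For standard Gaussian $g\in\mathbb R^n$ and $h\in\mathbb R^{N'}$, Gordon's comparison [8, Lemma 3.1] gives the first inequality in
$$\mathbb Ef(Z)\ge\mathbb E\|h\|+\mathbb E\min_{\|v\|=1}\big(g^\top v+\varphi(v)\big)\ge\mathbb E\|h\|-\mathbb E\operatorname{dist}(g,\mathcal E).$$
The median of a convex function of $g$ is at most its mean [10]. Applied to $\|\Sigma^{1/2}g\|$, this gives $\mathbb P[g\in\mathcal E]\ge1/2$. Gaussian isoperimetry then gives $\mathbb E\operatorname{dist}(g,\mathcal E)\le(2\pi)^{-1/2}$. Since $\mathbb E\|h\|\ge\sqrt{N'}-1/2$, we obtain $\mathbb Ef\ge\sqrt{N'}-1$.

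The function $f_1(Z):=\|\Sigma^{1/2}Z\|_F/\sqrt{\operatorname{tr}\Sigma}$ has mean at least $\mathbb E\|h\|$, by diagonalizing $\Sigma$ and using concavity of the square root. Both $f$ and $f_1$ are 1-Lipschitz. By Gaussian concentration, both are at least $\varrho\sqrt{N'}$ with probability at least $1-\delta/d$. On that event, for every $v$,
$$\varrho\|\Sigma^{1/2}v\|\le\|S'^{1/2}v\|+\sqrt{\operatorname{tr}\Sigma/N}\,\|v\|\le\|S'^{1/2}v\|+t\sqrt{\tau(S')}\,\|v\| .$$
Squaring and applying Cauchy–Schwarz yields $\varrho^2\Sigma\preceq\mathcal L_t(S')$. A union bound and averaging over the classes with weights $N'/T$ complete the proof. ∎

### B. Removing the Parity Split

The effective noise is stationary, so discarding half of its sample size is wasteful. To avoid this we adapt the barrier method [11], [12], with the regularity shifts of [13], to blocks of correlated samples. Define
$$\chi(t):=\max_{0\le x\le t/(1+t)}\frac{1+x+\sqrt{1-x^2}}2\ \le\ \frac{1+\sqrt2}2 .$$

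**Lemma 2.** *Fix $t>0$ and $0<\alpha<[(1+t)\chi(t)]^{-1}$. Uniformly over $n$ and $\mathcal N_{\rm e}$, with probability $1-O(T^{-1/5})$,*
$$\alpha\Sigma\preceq S+\frac{\operatorname{tr}\Sigma}{tT}I .$$

*Proof. Step 1: blocks.* Group the vectors $\Sigma^{-1/2}\tilde w_k$ into $J=\lfloor T/(L+1)\rfloor$ blocks $X_j\in\mathbb R^{n\times L}$, omitting one sample after each block. The blocks are i.i.d.

Let $\mathcal K(G):=\mathbb E[X_1^\top GX_1]$, an order-preserving linear map. Let $K_\rho$ be the $L\times L$ tridiagonal matrix with diagonal $1$ and off-diagonals $\rho/2$. By (1), every $G\succeq0$ satisfies $\mathcal K(G)=\operatorname{tr}(G)K_\rho$ for some $|\rho|\le1$. Wick's formula gives, for symmetric $G$,
$$\mathbb E\|X_1^\top GX_1-\mathcal K(G)\|_F^2\le2L^2\|G\|_F^2.\tag{3}$$

The matrices $K_\rho$ commute and have eigenvalues $1+\rho\cos\frac{\pi i}{L+1}$. As $L\to\infty$, uniformly in $|\rho|,|\rho'|\le1$,
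$$\frac{\operatorname{tr}[K_{\rho'}(I+tK_\rho)^{-1}]}{L+1}\to\frac1\pi\int_0^\pi\frac{(1+\rho'\cos s)\,ds}{1+t+t\rho\cos s}\ge\frac{2}{(1+t)(1+x+\sqrt{1-x^2})},$$
where $x=t|\rho|/(1+t)$. The right side is the value of the integral at the minimizer $\rho'=\operatorname{sign}\rho$. We can therefore fix $L$, $\vartheta>0$ and $\gamma>(L+1)\alpha$ such that
$$\operatorname{tr}\big[K_{\rho'}\big((1+2\vartheta)I+tK_\rho\big)^{-1}\big]\ge\gamma+\vartheta\quad\text{for all }|\rho|,|\rho'|\le1.\tag{4}$$
Implied constants below depend only on $t,L,\vartheta,\gamma$.

*Step 2: recursion.* Let $\varepsilon:=T^{-2/5}$ and $D_0:=t^{-1}\operatorname{tr}(\Sigma)\Sigma^{-1}$, so that $\mathcal K(D_0^{-1})=tK_\rho$ for some $\rho$. Let $\iota_j$ be the indicator of $\|D_{j-1}^{-1}\|>\varepsilon$, and set
$$E_j:=D_{j-1}+\iota_j\varepsilon^{-1}I,\qquad R_j:=(E_j-\gamma I)^{-1},\qquad D_j:=R_j^{-1}+X_jX_j^\top .$$
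For large $T$, induction gives $E_j\succeq\varepsilon^{-1}I$, $D_j\succ0$ and $R_j\preceq(1+2\gamma\varepsilon)E_j^{-1}$. Also, $\operatorname{tr}E_j^{-1}\le\operatorname{tr}D_{j-1}^{-1}-\iota_j\varepsilon/2$. Woodbury's identity and $R_j-E_j^{-1}\preceq\gamma R_j^2$ yield
$$D_j^{-1}\preceq E_j^{-1}+R_j(\gamma I-\Xi_j)R_j,\qquad \Xi_j:=X_j(I+X_j^\top R_jX_j)^{-1}X_j^\top .$$

Call step $j$ *regular* if $\mathcal K(D_{j-1}^{-1})\preceq tK_\rho+\vartheta I$. At a regular step, $\mathcal K(R_j)\preceq tK_\rho+2\vartheta I$, $\operatorname{tr}R_j=O(1)$ and $\|R_j\|_F^2=O(\varepsilon)$. Let $\bar\Xi_j$ be the mean of $\Xi_j$ given the earlier blocks. The map $U\mapsto(I+U)^{-1}$ is 1-Lipschitz on semidefinite matrices. Hence (3) and (4) give, for unit $v$ and large $T$,
$$v^\top\bar\Xi_jv\ge\operatorname{tr}\big[\mathcal K(vv^\top)(I+\mathcal K(R_j))^{-1}\big]-O(\sqrt\varepsilon)\ge\gamma .$$
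Thus $D_j^{-1}\preceq E_j^{-1}-\Delta_j$ at regular steps, where $\Delta_j:=R_j(\Xi_j-\bar\Xi_j)R_j$. Put $\Delta_j:=0$ at the other steps.

*Step 3: fluctuations.* Each entry of $\mathcal K(R_j\Xi_jR_j)$ has the form
$$\operatorname{tr}\big[(I+X_j^\top R_jX_j)^{-1}X_j^\top R_jCR_jX_j\big]$$
with $C$ symmetric and $\|C\|\le1$. At a regular step, $\|R_jCR_j\|_F^2=O(\varepsilon^3)$ and $\|\mathcal K(R_jCR_j)\|=O(\varepsilon)$. By (3), replacing both quadratic forms by their conditional means causes a mean-square error $O(\varepsilon^3)$.

The martingale differences $\mathcal K(\Delta_j)$ therefore have variance $O(\varepsilon^3)$. By Doob's inequality, all their partial sums have norm at most $\vartheta$ with probability $1-O(T^{-1/5})$. On this event every step is regular, by induction, and
$$0\le\operatorname{tr}D_J^{-1}\le t+\vartheta-\frac\varepsilon2\sum_j\iota_j .$$
Hence $\varepsilon^{-1}\sum_j\iota_j=O(T^{4/5})$. For large $T$, the inequality $D_J\succ0$ now gives
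$$D_0+\sum_jX_jX_j^\top\succeq\big(J\gamma-O(T^{4/5})\big)I\succeq\alpha TI .$$
Multiplying by $\Sigma^{1/2}$ on both sides and restoring the omitted samples proves the claim. ∎

### C. A Least Favorable Covariance

The converse needs a covariance for which no other use of the data improves on $\mathcal L_{\sqrt c}(S)$. Put
$$r:=\sqrt c,\qquad q:=\frac1{1+r},\qquad p:=1-q,\qquad b:=r+c .$$
Then $qb=r$ and $pb=c$.

**Lemma 3.** *There is a probability measure $\mu$ on an interval $[\sigma_-,\sigma_+]\subset(0,\infty)$ with $\int\sigma\,d\mu=1$ and $\int\sigma^2d\mu=q^{-2}$ such that*
$$M(\zeta):=\int\frac{\sigma\,d\mu(\sigma)}{\zeta+\sigma},\qquad w(\zeta):=1-\zeta M(\zeta)$$
*satisfy, for $\zeta\in\mathbb C\setminus[-\sigma_+,-\sigma_-]$,*
$$M\,(1-pw)^2=q^2w.\tag{5}$$

*Proof.* For a measure $\nu$, let $\psi(z):=\int\frac{z\sigma}{1-z\sigma}d\nu$. Its $S$-transform is $z(1+\psi)/\psi$, viewed as a function of $\psi$ near zero. It is multiplicative under free multiplicative convolution [14].

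The Marchenko–Pastur law with mean one and variance $p<1$ has $S$-transform $(1+p\psi)^{-1}$ and compact support in $(0,\infty)$. Let $\nu$ be the free multiplicative convolution of two copies, dilated by $q^{-2}$. It has compact support in $(0,\infty)$, mean $q^{-2}$ and $S$-transform $q^2(1+p\psi)^{-2}$.

Set $d\mu:=\sigma^{-1}d\nu$. At $z=-1/\zeta$ we have $\psi=-w$ and $z(1+\psi)/\psi=M/w$. This proves (5) for large $\zeta$, and analytic continuation extends it. At $\zeta=0$, (5) gives $M(0)=1$, so $\mu$ has mass one. ∎

In this subsection and the next, Assumption 2 holds with $c\neq1$. We draw $\Sigma$ with Haar-distributed eigenvectors and fixed eigenvalues in $[\sigma_-,\sigma_+]$ whose empirical law tends to $\mu$. Given $\Sigma$, the noise is white. The spectral distribution of $S$ then converges to a law $\mu_S$ supported in $\{0\}\cup[\sigma_-(1-r)^2,\sigma_+(1+r)^2]$.

The next lemma finds directions that are spread evenly over the spectrum of $S$, yet have mean true variance close to $(1+r)^2$.

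**Lemma 4.** *For every $\eta>0$ there are a bounded Lipschitz function $\phi\ge0$ and a bounded density $y$ such that $Y:=\phi(S-q\Sigma)$ satisfies*
$$\tau(Yf(S))\to\int fy\,d\mu_S\quad\text{for all bounded continuous }f,$$
$$\int|y-1|\,d\mu_S\le\eta,\qquad\lim\tau(Y\Sigma)\ge q^{-2}-\eta .$$

*Proof. Step 1: two resolvents.* For $\lambda>0$ and $\beta>r$, let
$$F:=(S+\lambda I)^{-1},\qquad G_\beta:=(S+\beta I-q\Sigma)^{-1}.$$
Lemma 1 with failure probability $T^{-2}$ gives $S-q\Sigma\succeq-(r+o(1))I$ with probability tending to one. It gives the same bound simultaneously for the $T$ matrices obtained by deleting one sample. Thus $G_\beta$ and its leave-one-out versions are positive definite and uniformly bounded.

The matrix $\Sigma^{-1/2}S\Sigma^{-1/2}$ is a white Wishart matrix independent of $\Sigma$. By the Marchenko–Pastur theorem [15], for each $\beta>0$ the limit $\mathfrak m(z)$ of $\tau(\Sigma(S+\beta I-z\Sigma)^{-1})$ exists on $\mathbb C^+$ and satisfies
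$$\mathfrak m=\int\frac{\sigma\,d\mu}{\beta+\big((1+c\mathfrak m)^{-1}-z\big)\sigma}.\tag{6}$$
Take $\beta=\lambda$ and $z\to0$. With $a:=\lim(1+c\,\tau(\Sigma F))^{-1}$ and $\zeta:=\lambda/a$, this gives
$$a\,\tau(\Sigma F)\to M,\qquad a=1-cM,\qquad\zeta=\lambda+c(1-w).\tag{7}$$
Here and below, $M$ and $w$ are evaluated at $\zeta$.

For $\beta>r$, the function $\mathfrak m$ extends continuously to $[0,q]$ and is positive there. We claim that $(1+c\mathfrak m(z))^{-1}>z$ on this interval. This holds at $z=0$. Equality at some point would give $\mathfrak m=1/\beta$ in (6), and so $z=\beta/(\beta+c)>q$, a contradiction. Therefore (6) holds at $z=q$, and
$$a_\beta:=\lim\big(1+c\,\tau(\Sigma G_\beta)\big)^{-1}\in(q,1),\qquad\epsilon_\beta:=1-q/a_\beta>0 .$$

*Step 2: the limit $\beta\downarrow r$.* With $u:=(a_\beta-q)/\beta\in(0,1/r)$, equation (6) at $z=q$ becomes
$$\Phi(\beta,u):=(q+\beta u)\Big(\beta+c\int\frac{\sigma\,d\mu}{1+u\sigma}\Big)-\beta=0 .$$
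Jensen's inequality for the probability measure $\sigma\,d\mu$ gives $\Phi(r,u)\ge cu^2/(q^2+u)$. Hence $u\to0$ as $\beta\downarrow r$. At $(r,0)$ we have $\Phi=0$, $\partial_\beta\Phi=-p$ and $\partial_u\Phi=rb-c/q=0$. Since $\epsilon_\beta=\beta u/a_\beta$, it follows that
$$\epsilon_\beta\to0,\qquad\beta=r+O(\epsilon_\beta^2).\tag{8}$$

*Step 3: overlap with the spectrum of $S$.* Write $G=G_\beta$ and $\epsilon=\epsilon_\beta$, and let $F_k,G_k$ omit sample $k$. By the Sherman–Morrison formula,
$$\tilde w_k^\top FG\tilde w_k=\frac{\tilde w_k^\top F_kG_k\tilde w_k}{(1+\tilde w_k^\top F_k\tilde w_k/T)(1+\tilde w_k^\top G_k\tilde w_k/T)} .$$
After division by $n$, these Gaussian quadratic forms concentrate around their conditional means, uniformly in $k$. Restoring a sample changes each normalized trace by $O(1/n)$. Averaging over $k$, and arguing likewise with one resolvent, gives
$$\tau(SFG)-aa_\beta\tau(\Sigma FG)\to0,\qquad\tau(SG)-a_\beta\tau(\Sigma G)\to0,\qquad\tau(SF)\to M .$$
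In particular, $M=\int\frac{s}{s+\lambda}d\mu_S(s)$. The identity $\tau(G^{-1}G)=1$ shows that $\tau(G)\to g_\beta$, where
$$\beta g_\beta=1-\epsilon(1-a_\beta)/c .$$

Next, $\tau(F)=\tau(SFG)+\beta\tau(FG)-q\tau(\Sigma FG)$. Multiply by $\lambda$, and use $\lambda F=I-SF$ and (7). The result is
$$\big(\beta+c(1-w)-\epsilon\zeta\big)\,\tau(SFG)\to M-\epsilon(1-a_\beta)/c .$$
The coefficient on the left is nonzero for all large $\lambda$. The measures $f\mapsto\tau(Gf(S))$ are dominated by a multiple of the spectral distribution of $S$, and their masses and Stieltjes transforms converge. They therefore converge to $y_\beta\,d\mu_S$ for a bounded $y_\beta$, with
$$\int\frac{s\,y_\beta(s)}{s+\lambda}\,d\mu_S=\frac{M-\epsilon(1-a_\beta)/c}{\beta+c(1-w)-\epsilon\zeta}.\tag{9}$$

*Step 4: uniform expansion.* By (7), $1/\zeta$ is the integral of $(s+\lambda)^{-1}$ against $(1-c)\delta_0+c\mu_S$. This is a probability measure, being the limiting spectral law of $\widetilde W^\top\widetilde W/T$. Thus $\zeta(\lambda)$ extends analytically to a map of $\mathbb C^+$ into itself. The formulas for $M$ and $\zeta$, and identity (9), extend with it.

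By (5) and (7),
$$(1-w)(1-pw)^2=q^2w\zeta=q^2w\big(\lambda+c(1-w)\big).$$
This cubic in $w$ has a constant leading coefficient. Hence $w$ and $\zeta$ are bounded on bounded subsets of $\mathbb C^+$. On such sets $1-pw$ is also bounded away from zero. Indeed, $w\to1/p$ would force $\zeta\to0$, and then $w\to w(0)=1\ne1/p$. By (5), $M$ is bounded as well.

By (8), the numerator in (9) is $M-\epsilon/b+O(\epsilon^2)$, and the denominator is $b(1-pw)-\epsilon\zeta+O(\epsilon^2)$. The coefficient of $\epsilon$ in their ratio is
$$\frac{\zeta M-(1-pw)}{b^2(1-pw)^2}=-\frac{qw}{b^2(1-pw)^2}=-\frac M{rb}.$$
The last equality is (5), and it is the reason for the choice of $\mu$. We obtain, uniformly on bounded subsets of $\mathbb C^+$,
$$\int\frac{s\,y_\beta}{s+\lambda}\,d\mu_S=\frac M{b(1-pw)}-\frac{\epsilon}{rb}\int\frac{s}{s+\lambda}\,d\mu_S+O(\epsilon^2).\tag{10}$$
The formulas for $g_\beta$ and $a_\beta$ give
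$$g_\beta=\frac1r-\frac\epsilon{rb}+O(\epsilon^2),\qquad\lim\tau(\Sigma G_\beta)=\frac1r-\frac{\epsilon}{q^2rb}.\tag{11}$$

*Step 5: the test matrix.* Take $\beta$ close to $r$, and choose $\beta'\in(r,\beta)$ with $\epsilon_{\beta'}\le\epsilon/2$. Define
$$\phi(x):=\frac{(x'+\beta')^{-1}-(x'+\beta)^{-1}}{g_{\beta'}-g_\beta},\qquad x':=\max\{x,-(r+\beta')/2\}.$$
With probability tending to one, $Y=(G_{\beta'}-G_\beta)/(g_{\beta'}-g_\beta)$. Its limiting density is $y=(y_{\beta'}-y_\beta)/(g_{\beta'}-g_\beta)$, and $\int y\,d\mu_S=1$. By (11), $\lim\tau(Y\Sigma)=q^{-2}+O(\epsilon)$.

By (10) and (11), the Stieltjes transform of the compactly supported signed measure $s(y-1)\,d\mu_S$ is $O(\epsilon)$, uniformly on bounded subsets of $\mathbb C^+$. Stieltjes inversion gives $\int s|y-1|\,d\mu_S=O(\epsilon)$. Since $c\ne1$, the nonzero support of $\mu_S$ is bounded away from zero. A possible atom at zero is controlled by $\int(y-1)\,d\mu_S=0$. Thus $\int|y-1|\,d\mu_S=O(\epsilon)$, and $\epsilon$ can be made arbitrarily small. ∎

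### D. From Spectral Averages to Arbitrary Rules

Lemma 4 concerns fixed continuous functions of $S$. A general rule could treat neighboring eigenvectors differently in an attempt to avoid $Y$. We show that the data contain too little information for this, using an entropy argument of the kind that bounds selection bias in [16].

**Lemma 5.** *Let $Y$ and $y$ be as in Lemma 4, and fix $\Lambda>0$. Every sequence of rules with $0\preceq\Gamma\preceq\Lambda I$ satisfies*
$$\limsup\mathbb E\,|\tau(Y\Gamma)-\tau(\Gamma)|\le\Lambda\int|y-1|\,d\mu_S .$$

*Proof.* Pass to a subsequence attaining the upper limit. The measures $f\mapsto\mathbb E\,\tau(\Sigma^{-1}f(S))$ are dominated by $\sigma_-^{-1}$ times the mean spectral distribution of $S$. Along a further subsequence they converge to $\varpi\,d\mu_S$ with $\varpi$ bounded.

*Step 1: spectral windows.* Fix $\ell,\vartheta\in(0,1)$. Cover the support of $\mu_S$ by $O(1/\ell)$ disjoint intervals of length $\ell$ whose endpoints are not atoms. Keep the intervals $I_j$ with $\mu_S(I_j)\ge\vartheta\ell$. The discarded mass is $O(\vartheta)$.

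Let $P_j$ be the spectral projector of $S$ for $I_j$, let $n_j$ be its rank, and put $P:=\sum_jP_j$. The event $\min_jn_j\ge\vartheta\ell n/2$ depends only on the data and has probability tending to one. Since $Y$ and $\Gamma$ are bounded, we may restrict all expectations to this event.

For symmetric $B$, let $\bar B:=\sum_jn_j^{-1}\operatorname{tr}(P_jB)P_j$. Put $S_0:=\bar S+(I-P)S$, so that $\|S-S_0\|\le\ell$. The group $\mathcal U:=\prod_jSO(n_j)$ acts by rotations within the ranges of the $P_j$. It commutes with $S_0$, and the Haar average of $U^\top PBPU$ is $\bar B$.

*Step 2: the posterior is nearly invariant.* Condition on the data and the seed. The posterior $\Pi$ of $\Sigma$ has density proportional to $\exp(-\frac T2\operatorname{tr}\Sigma^{-1}S)$ with respect to the prior, because $\det\Sigma$ is fixed. Define $Q$ in the same way with $S_0$ in place of $S$. Then $Q$ is invariant under conjugation by $\mathcal U$, and
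$$\frac{d\Pi}{dQ}=\frac{e^h}{\mathbb E_Qe^h},\qquad h:=\frac T2\operatorname{tr}\big[\Sigma^{-1}(\bar S-PSP)\big].$$
Invariance gives $\mathbb E_Qh=0$. By Jensen's inequality, $\mathrm{KL}(\Pi\|Q)\le\mathbb E_\Pi h$.

Let $s_j$ and $\varpi_j$ be the $\mu_S$-averages of $s$ and $\varpi$ over $I_j$. Averaging over the data and using bounded convergence,
$$\frac{\mathbb Eh}{n^2}\to\frac1{2c}\sum_j\int_{I_j}(\varpi-\varpi_j)(s_j-s)\,d\mu_S\le\frac{\ell\,e_\ell}{2c},\tag{12}$$
where $e_\ell:=\sum_j\int_{I_j}|\varpi-\varpi_j|\,d\mu_S$. Continuous functions are dense in $L^1(\mu_S)$, so $e_\ell\to0$ as $\ell\to0$.

*Step 3: concentration.* Define
$$\xi(\Sigma):=\tau\big[\phi(S_0-q\Sigma)(P\Gamma P-\bar\Gamma)\big].$$
For fixed $\Sigma$, the function $U\mapsto\xi(U\Sigma U^\top)$ has Haar mean zero. It is Lipschitz in Frobenius norm with constant $2\|\phi\|_\infty\Lambda/\sqrt n$.

An $L_0$-Lipschitz function on $\prod_jSO(n_j)$ deviates from its mean by more than $x$ with probability at most $2\exp[-(\min_jn_j-2)x^2/(24L_0^2)]$ [17, Theorem 5.17]. Hence, for large $n$,
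$$\mathbb E_Q\exp(c_0\vartheta\ell n^2\xi^2)\le2,$$
with $c_0>0$ depending only on $\phi$ and $\Lambda$. The variational inequality for relative entropy gives
$$c_0\vartheta\ell n^2\,\mathbb E_\Pi\xi^2\le\mathrm{KL}(\Pi\|Q)+\log2 .$$
With (12), this yields $\limsup\mathbb E\xi^2\le e_\ell/(2cc_0\vartheta)$.

*Step 4: conclusion.* The matrix $\Gamma-P\Gamma P$ has rank at most $2\operatorname{rank}(I-P)$, and $\tau(P\Gamma P)=\tau(\bar\Gamma)$. A Lipschitz function is also Lipschitz on symmetric matrices in Frobenius norm, so $\|Y-\phi(S_0-q\Sigma)\|_F=O(\ell\sqrt n)$. Therefore
$$|\tau(Y\Gamma)-\tau(\Gamma)|\le O\big(\tau(I-P)+\ell\big)+|\xi|+\Lambda\sum_j|\tau((Y-I)P_j)| .$$
By Lemma 4, the last sum has a limit no larger than $\int|y-1|\,d\mu_S$. Take expectations and let $n\to\infty$, then $\ell\to0$, then $\vartheta\to0$. ∎

### E. The Minimax Inflation

The upper and lower bounds now meet.

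**Theorem 1.** *Under Assumption 2, for every $\delta\in(0,1)$ and any weights $H\succ0$:*

*(i) $\kappa_{n,T}(\mathcal N_{\rm w})\to(1+\sqrt c)^2$.*

*(ii) $\kappa_{n,T}(\mathcal N_{\rm d})\to(1+\sqrt{2c})^2$.*

*(iii) $(1+\sqrt c)^2\le\liminf\kappa_{n,T}(\mathcal N_{\rm e})\le\limsup\kappa_{n,T}(\mathcal N_{\rm e})\le\chi(\sqrt c)\,(1+\sqrt c)^2$.*

*Multiples of $\mathcal L_t(S)$ achieve all three upper bounds. For any fixed $\kappa$ below the respective lower bound, the worst-case probability in (2) tends to zero for every sequence of rules.*

*Proof. Upper bounds.* On $\mathcal N_{\rm d}$, the ratio $\operatorname{tr}S/\operatorname{tr}\Sigma$ has mean one and variance at most $6/T$, so it tends to one uniformly. In Lemma 1 at level $\delta/2$, we have $\varrho\to1$ and $t\to\sqrt{dc}$. This gives the upper bounds in (i) and (ii).

For (iii), apply Lemma 2 with $t=\sqrt c$. Since $\operatorname{tr}\Sigma/(tT)=(1+o(1))\,t\,\tau(S)$, every fixed $\chi'>\chi(t)$ satisfies $\Sigma\preceq\chi'\mathcal L_t(S)$ with probability tending to one uniformly.

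*Lower bounds.* Let $c\ne1$ and $\kappa<q^{-2}$, and draw $\Sigma$ as in Section III-C. Choose $\eta_0>0$ such that $3\Delta:=q^{-2}-(1+\eta_0)\kappa>0$. Given any rule $\Gamma$, put
$$\Lambda:=(1+\eta_0^{-1})\sigma_+,\qquad\Gamma':=\min\{(1+\eta_0)\Gamma,\Lambda\},$$
where the minimum acts on eigenvalues. Let $P_0$ project onto the eigenvectors that are not truncated. If $\Sigma\preceq\Gamma$, Young's inequality gives
$$\Sigma\preceq(1+\eta_0)P_0\Sigma P_0+(1+\eta_0^{-1})(I-P_0)\Sigma(I-P_0)\preceq\Gamma' .$$

Take $Y\succeq0$ from Lemma 4 with $\eta\le\Delta$. On the event in (2),
$$\tau(Y\Gamma')-\tau(\Gamma')\ge\tau(Y\Sigma)-(1+\eta_0)\kappa\,\tau(\Sigma).$$
The right side exceeds $\Delta$ with probability tending to one. By Lemma 5 and Markov's inequality, the upper limit of the prior-averaged probability in (2) is at most $\Lambda\eta/\Delta$. Since $\eta$ is arbitrary, that probability tends to zero, and so does the worst-case probability.

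For $c=1$, a rule using $T$ samples is also a rule using $\lceil(1+\eta)T\rceil$ samples. Apply the result at ratio $1/(1+\eta)$ with $\eta$ small. This proves (i). The lower bound in (iii) follows from $\mathcal N_{\rm w}\subset\mathcal N_{\rm e}$.

For (ii), repeat each term of a white sequence twice. The resulting law belongs to $\mathcal N_{\rm d}$ and carries $\lceil T/2\rceil$ independent samples, so the white-noise converse applies at ratio $2c$. ∎

**Remark 1.** To reach inflation $\kappa$ on $\mathcal N_{\rm d}$, the optimal rule needs $T\sim2n/(\sqrt\kappa-1)^2$ samples. The rule $S/\alpha_T$ needs asymptotically $\kappa$ times as many. Stationarity gives a further strict gain, since $\chi(r)(1+r)^2\le(1+r)(1+\tfrac32r)<(1+\sqrt2\,r)^2$.

**Remark 2.** The theorem concerns the weighted trace that is minimized in [1]. It does not bound the worst-direction ratio $\lambda_{\max}(\Sigma^{-1}\Gamma)$ reported there. For $\mathcal L_t(S)$, that ratio can be large when $H^{1/2}\Sigma H^{1/2}$ is ill conditioned.

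### F. Iterative Refinement with an Unknown Model

In [1], each certificate $\Sigma^{(j)}$ defines a model set $\Theta_r^{(j)}$, monotonically in the semidefinite order. On one event of probability at least $1-\delta_s$, the set contains $\theta^\star=[A^\star\ B^\star]$ whenever $\Sigma\preceq\Sigma^{(j)}$ [1, Lemmas 4 and 5]. An *envelope* $\Gamma_j$ dominates the empirical residual covariance of every model in $\Theta_r^{(j)}$. Let $\mathcal C:=\varrho^{-2}\mathcal L_t$ be the map of Lemma 1 with $d=2$ and $\delta=\delta_c$, and assume $\varrho>0$.

**Corollary 1.** *Let Assumptions 1–4 of [1] hold.*

*(i) Initialize $\Sigma^{(0)}$ by applying $\mathcal C$ to an envelope of the prior model set. Put $\Sigma^{(j+1)}:=\mathcal C(\Gamma_j)$ if $\mathcal C(\Gamma_j)\preceq\Sigma^{(j)}$, and $\Sigma^{(j+1)}:=\Sigma^{(j)}$ otherwise. With probability at least $1-\delta_c-\delta_s$, for all $j$,*
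$$\theta^\star\in\Theta_r^{(j+1)}\subseteq\Theta_r^{(j)},\qquad\Sigma\preceq\Sigma^{(j+1)}\preceq\Sigma^{(j)} .$$

*(ii) Fix the plant, the prior, the initial data and a causal input policy. Any procedure that processes the trajectory and satisfies (2) for all $W\succ0$ and $V\succeq0$ has $\kappa\ge\kappa_{n,T}(\mathcal N_{\rm w})$.*

*Proof.* (i) Intersect the event above with that of Lemma 1. If $\Gamma$ is an envelope of a set containing $\theta^\star$, then $S\preceq\Gamma$, and so $\Sigma\preceq\mathcal C(S)\preceq\mathcal C(\Gamma)$. Containment follows by induction, starting from the prior. Nesting follows from the acceptance condition.

(ii) For $V=0$, the trajectory is a fixed function of $\widetilde W$ and the exogenous excitation. The procedure is then a rule on $\mathcal N_{\rm w}$. ∎

The constraint $\mathcal C(\Gamma)\preceq\Sigma^{(j)}$ is a single $n\times n$ linear matrix inequality. The envelope program of [1] therefore keeps its size and its objective.

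## IV. Numerical Comparison

Table I evaluates the limiting formulas. The last two columns bracket the optimum for the effective noise.

**Table I. Limiting trace inflation with known realized noise.**

| $n/T$ | $S/\alpha_T$ of [1] | Optimum on $\mathcal N_{\rm d}$ | Upper bound on $\mathcal N_{\rm e}$ | Optimum on $\mathcal N_{\rm w}$ |
|---|---|---|---|---|
| 0.05 | 2.14 | 1.73 | 1.62 | 1.50 |
| 0.25 | 11.7 | 2.91 | 2.56 | 2.25 |
| 0.40 | 89.7 | 3.59 | 3.08 | 2.66 |
| 1 | undefined | 5.83 | 4.73 | 4 |
| 4 | undefined | 14.7 | 10.9 | 9 |

The gain is a large-dimension effect. At $\delta=.01$, $n=500$ and $T=1500$, Lemma 1 with $d=2$ has the finite-sample factor $\varrho^{-2}(1+t)^2=5.57$, whereas the limit of $1/\alpha_T$ at this ratio is $29.7$. For the three-state example of [1] at $T=100$, the exact quantile is better, with factor $2.5$ against $20.3$. Both factors are known before the data are collected, so the smaller one can be chosen without spending confidence.

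## V. Conclusion

A full-matrix covariance guarantee has an exact minimax price in weighted trace: $(1+\sqrt c)^2$ for white noise and $(1+\sqrt{2c})^2$ for one-dependent noise. Inflated linear shrinkage attains it, so the breakdown of quantile scaling at $T=2n$ is avoidable. No refinement of the model set can go below the white-noise value. Two questions remain open: the exact constant for the stationary effective noise, which Theorem 1 locates within 21%, and the smallest additional price of an unknown model.
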